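# Optimal Condition Numbers of Sparse Filters for Large Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be the covariance matrix of a stationary random field at finitely many distinct locations in a fixed cube of $\mathbb R^d$. We ask how well conditioned $LKL^T$ can be when $L$ is square and has a bounded number of nonzero entries per row. The spectral density is assumed to be asymptotic at high frequencies to $\phi(\rho(\omega))$, where $\phi$ is positive and nonincreasing and $\rho$ is a possibly anisotropic homogeneous gauge. We prove that the infimum of the condition numbers attainable uniformly over all sets of locations is exactly
$$\lim_{\lambda\downarrow1}\ \limsup_{t\to\infty}\ \phi(t)/\phi(\lambda t).$$
Within this class, a bounded condition number is therefore attainable if and only if $\phi$ is doubling at infinity. For regularly varying $\phi$, which covers every Matérn model, the condition number can be made at most $1+\varepsilon$. These are existence results: the number of entries per row depends on $\varepsilon$, the model and the cube, and no fast construction is claimed.

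**Key words.** Condition number, sparse preconditioner, prewhitening, random field, scattered data, fixed-domain asymptotics

**AMS subject classifications.** 65F35, 65F08, 60G60, 62M15

## 1. Introduction

Kriging and Gaussian likelihood calculations lead to linear systems with a dense covariance matrix $K$. As observations accumulate in a bounded region, $K$ approaches singularity and iterative solvers slow down. One remedy is to replace the observations by short linear combinations that are closer to white noise. If these combinations are the rows of a nonsingular matrix $L$, then no information is lost, $L^TL$ is a preconditioner that can be applied in linear time, and the condition number of $LKL^T$ controls convergence. This paper determines the best condition number available by this approach for a broad class of models.

Let $f$ be an even, nonnegative, integrable spectral density, and let $X\subset[0,T]^d$ consist of $n$ points. For $\xi\in\mathbb R^X$ write $\xi(u)=\sum_x\xi_xu(x)$ and $\hat\xi(\omega)=\xi(e_\omega)$, where $e_\omega(x)=\exp(i\omega^Tx)$. Fourier transforms of functions follow the same convention. The covariance matrix $K=K(f)$ is given by
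$$\xi^TK(f)\xi=\int_{\mathbb R^d}f(\omega)|\hat\xi(\omega)|^2\,d\omega.\tag{1.1}$$
The *width* of a vector is its number of nonzero entries. The width of a matrix is the largest width of its rows.

Stein, Chen, and Anitescu [15] obtained bounded condition numbers with explicit difference filters for densities comparable to $(1+\|\omega\|)^{-\alpha}$. They treat arbitrary locations when $d=1$ and $\alpha=2$ or $4$, requiring comparability only at high frequencies. On regular grids in any dimension they treat $\alpha$ divisible by $4$, with a filter that has fewer rows than columns. They leave open other exponents, nonsingular filters on grids, and irregular locations for $d>1$. Chen [2] subsequently developed discrete Laplace preconditioners for scattered points. Diagonal scaling in wavelet or interpolet coordinates gives bounded condition numbers for power-law models on regular multilevel discretizations [7, 8]. For Green's functions of elliptic boundary value problems at homogeneously distributed points, Schäfer, Katzfuss, and Owhadi [12] obtain $\varepsilon$-accurate inverse Cholesky factors with $O(n\log^d(n/\varepsilon))$ entries.

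Since $y^TK^{-1}y$ is a squared trace norm, the question is also related to Whitney's extension problem. Fefferman, Israel, and Luli [5] express $L^p$ Sobolev trace norms, for integer order and $p>d$, through $O(n)$ functionals that may share long auxiliary sums. For second order spaces in the plane, functionals of width six suffice, by Shvartsman [13] for $p>2$ and by Yang, Yuan, and Zhao [16] for $1<p<2$. These formulas hold up to constant factors and may use more than $n$ functionals.

We work under the following assumption. Fix $a_1,\dots,a_d\ge1$ and put $t^a=\operatorname{diag}(t^{a_1},\dots,t^{a_d})$. A *gauge* is a continuous even function $\rho$, positive away from the origin, with $\rho(t^a\omega)=t\rho(\omega)$ for $t>0$. We assume that
$$f(\omega)/\phi(\rho(\omega))\to1\quad\text{as }\|\omega\|\to\infty\tag{1.2}$$
for a gauge $\rho$ and a positive nonincreasing function $\phi$ on $(0,\infty)$. Then $K$ is positive definite and $\phi(t)\to0$. Define
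$$\kappa_*=\lim_{\lambda\downarrow1}\ \limsup_{t\to\infty}\frac{\phi(t)}{\phi(\lambda t)}\in[1,\infty].$$
This number is finite exactly when $\phi$ is *doubling*, meaning that $\phi(t)/\phi(2t)$ stays bounded as $t\to\infty$. Our main result is that, under (1.2),
$$\inf_{k\ge1}\ \sup_{X\subset[0,T]^d}\ \inf_{\substack{L\text{ nonsingular}\\ \text{of width}\le k}}\operatorname{cond}(LKL^T)=\kappa_*.\tag{1.3}$$
Section 2 proves the upper bound, allowing also for uncorrelated measurement errors. Section 3 shows that the lower bound holds already on regular grids, even if $L$ may have any number of rows. Section 4 gives examples.

Several ideas in §2 have precedents. The ordering of sets of monomials is modeled on Fefferman's proof of the finiteness principle [4]. B-spline refinement is used in [16] to reduce an extension problem to a tree, and we use it for a similar purpose. Averaging over shifted grids is familiar from [6]. Repeated elimination of weakly coupled variables is used in [10], and the cancellation in §2.4 is a finite version of the Eilenberg swindle from algebra.

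## 2. Filters for arbitrary locations

**Theorem 2.1.** *Suppose $f$ satisfies (1.2) with $\kappa_*<\infty$, and let $\varepsilon>0$. There is an integer $k$, depending only on $f$, $T$ and $\varepsilon$, with the following property. For every finite $X\subset[0,T]^d$ and every diagonal matrix $\Sigma\succeq0$, some nonsingular $L$ of width at most $k$ satisfies*
$$\operatorname{cond}\big(L(K+\Sigma)L^T\big)\le\kappa_*+\varepsilon.$$

If only the order of magnitude of $f$ is known, we still obtain a uniform bound.

**Corollary 2.2.** *Suppose $f(\omega)/\phi(\rho(\omega))$ lies between two positive constants for large $\|\omega\|$, where $\rho$ is a gauge and $\phi$ is positive, nonincreasing and doubling. Then the conclusion of Theorem 2.1 holds with $\kappa_*+\varepsilon$ replaced by a constant. This constant and $k$ depend only on $f$ and $T$.*

The corollary covers all the densities in the theorems of [15], now with arbitrary locations and a nonsingular filter. Unlike the filters there, ours are not explicit, and a row may involve distant locations.

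The proofs occupy the remainder of the section. We factor an approximation of $K+\Sigma$ (§2.1), find a rectangular filter of bounded width for it (§§2.2–2.3), and convert that filter into a square one that whitens almost exactly (§§2.4–2.5). Constants $c,C>0$ may depend on the model, $T$ and $\varepsilon$, but never on $X$ or $\Sigma$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $B^+$ for the pseudoinverse, and $\operatorname{abs}(B)$ for the entrywise absolute value. We may assume $\varepsilon<1/2$.

### 2.1. A multiscale factorization

Choose $\lambda=2^{1/q_0}$, with $q_0$ a positive integer, so that $\limsup\phi(t)/\phi(\lambda^2t)<\kappa_*+\varepsilon$. Let $\tilde\phi$ be constant on $[0,1]$ and interpolate linearly the values $\tilde\phi(\lambda^i)=\phi(\lambda^{i-1})$, $i\ge0$. Then $\phi(t)\le\tilde\phi(t)\le\phi(t/\lambda^2)$ for $t\ge1$, and there is $A\ge1$ with $\tilde\phi(t)\le A\tilde\phi(2t)$ for all $t$. Fix an integer $m$ with $4^m\ge4A$.

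For $j\ge-1$ put $H_j=\operatorname{diag}(2^{-\lfloor ja_p\rfloor})$ and $v_j=\det H_j$. Each diagonal entry decreases by at least a factor $2$ from one level to the next. For $j\ge0$ put
$$\phi_j=\tilde\phi(2^j),\quad \Delta_j=\phi_j-\phi_{j+1},\quad w_j=\sum_{i=0}^j(2A)^{i-j}\Delta_i,\quad \eta_j=(w_j/v_j)^{1/2}.$$
Since $\phi_i\le A^{l-i}\phi_l$ for $i\le l$, summing geometric series gives
$$\Delta_j\le w_j\le2Aw_{j+1},\qquad \sum_{j\ge l}w_j\le4\phi_l.\tag{2.1}$$
Consequently,
$$\sum_{j\ge0}w_j(1+\|H_j\omega\|)^{-2m}\le C\tilde\phi(\rho(\omega)).\tag{2.2}$$
Indeed, let $l\ge0$ be least with $\rho(\omega)\le2^l$. The terms with $j\ge l$ total at most $4\phi_l$. For $j<l$ we have $\|H_j\omega\|\ge c2^{l-j}$ and $w_j\le4A^{l-j}\phi_l$, so these terms total at most $C\phi_l$.

Define $g_j\ge0$ by
$$\Delta_jg_j(H_j\omega)^2=\min\{\tilde\phi(\rho(\omega)),\phi_j\}-\min\{\tilde\phi(\rho(\omega)),\phi_{j+1}\},$$
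with $g_j=0$ if $\Delta_j=0$. These expressions sum to $\tilde\phi(\rho(\omega))$. Each $g_j(\zeta)^2$ is a function of $\rho(2^{-ja}H_j^{-1}\zeta)$ that takes values in $[0,1]$, vanishes beyond $2$, and has Lipschitz constant at most $1/(\lambda-1)$. Thus the $g_j$ are even, equicontinuous, and supported in a common compact set.

Approximate the $g_j$ uniformly by members of a finite family of smooth even functions supported in a fixed compact set, and cut off the inverse Fourier transforms of the latter smoothly. For any $\delta>0$ this produces real functions $\psi_j$, drawn from a finite subset of $C_c^\infty$, with
$$\big||\hat\psi_j(\zeta)|^2-g_j(\zeta)^2\big|\le\delta(1+\|\zeta\|)^{-2m}.$$
By (2.2), the density
$$f_1(\omega)=\sum_{j\ge0}\Delta_j|\hat\psi_j(H_j\omega)|^2$$
approximates $\tilde\phi\circ\rho$ with relative error $O(\delta)$. Fix $\delta$ so small that this error is below $1/2$ and $(1-\varepsilon)f\le f_1\le(\kappa_*+\varepsilon)f$ outside some ball $\Omega$ centered at the origin. Let $f_2=f$ on $\Omega$ and $f_2=f_1$ elsewhere. Then
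$$(1-\varepsilon)(K+\Sigma)\preceq K(f_2)+\Sigma\preceq(\kappa_*+\varepsilon)(K+\Sigma).\tag{2.3}$$

The low frequencies are controlled by
$$\sup_\Omega|\hat\xi|^2\le C\,\xi^TK(f_1)\xi,\qquad K(f_1)\preceq CK(f_2).\tag{2.4}$$
To prove this, take $\chi\in C_c^\infty$ equal to $1$ on the cube, so that $\hat\xi=(2\pi)^{-d}\hat\xi*\hat\chi$. By doubling, $1/f_1$ grows at most polynomially. The Cauchy–Schwarz inequality then shows that the entire functions $\hat\xi$ with $\int f_1|\hat\xi|^2=1$ are uniformly bounded on compact subsets of $\mathbb C^d$. This gives the first inequality. If the second failed, a sequence of these functions would have $\int_{\Omega^c}f_1|\hat\xi|^2\to0$. By Montel's theorem, a subsequence would converge locally uniformly to an entire function vanishing on $\mathbb R^d\setminus\Omega$, hence to zero. This contradicts the normalization.

For real $\psi\in C_c(\mathbb R^d)$, Plancherel's theorem gives
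$$\frac{(2\pi)^d}{v_j}\int\big|\xi\big(\psi(H_j^{-1}\cdot-z)\big)\big|^2dz=\int|\hat\psi(H_j\omega)|^2|\hat\xi(\omega)|^2d\omega.\tag{2.5}$$
For positive integers $J,q$ and $\nu=(j,z)$ with $0\le j\le J$ and $z\in q^{-1}\mathbb Z^d$, define
$$\varphi_\nu(x)=(2\pi/q)^{d/2}(\Delta_j/v_j)^{1/2}\psi_j(H_j^{-1}x-z).$$
We call $j$ the level of $\nu$, and keep only the finitely many $\varphi_\nu$ that are not identically zero on $X$. For each $x\in X$ we add a function $\varphi_x$ of level $\infty$, equal to $\Sigma_{xx}^{1/2}$ at $x$ and zero elsewhere. Let $\Phi$ be the matrix whose columns are the restrictions of all these functions to $X$.

By (2.5), $\Phi\Phi^T$ is arbitrarily close to $K(f_1)+\Sigma$ if $J$ and then $q$ are chosen large. We choose them, depending on $X$, so that in the order $\preceq$,

- $\Phi\Phi^T$ is within factors $1\pm\varepsilon$ of $K(f_1)+\Sigma$;
- $\tilde K:=\Phi\Phi^T+K(f_2-f_1)$ is within factors $1\pm\varepsilon$ of $K(f_2)+\Sigma$.

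We also take $J$ so large that no translate of $H_J[0,m+2]^d$ contains two points of $X$. No constant below depends on $J$ or $q$.

Put $E=\Phi^+K(f_2-f_1)(\Phi^+)^T$. By (2.4), $\|\Phi^+e_\omega\|\le C$ on $\Omega$ and $\tilde K\succeq c\Phi\Phi^T$. Since $\|E\|_F\le\int_\Omega|f_2-f_1|\,\|\Phi^+e_\omega\|^2d\omega$, we obtain
$$\tilde K=\Phi(I+E)\Phi^T,\qquad\|E\|_F\le C,\qquad I+E\succeq cI.\tag{2.6}$$

### 2.2. Decomposition into short filters

For a nonnegative vector $b$ indexed by the columns of $\Phi$, define $\|\xi\|_b=\sum_\nu b_\nu|\xi(\varphi_\nu)|$.

**Proposition 2.3.** *There are constants $k_0$ and $C_1$ such that the following holds. Let $X'\subset X$, let $b\ge0$, and let $\mu$ be a matrix with rows $\mu_x$, $x\in X$, that vanish outside $X'$. Then*
$$\inf\sum_t\|h_t\|\,\|\xi_t\|_b\le C_1\|b\|\,\|\Phi^T\mu\|_F,$$
*where the infimum is over finite decompositions $\mu=\sum_t\xi_th_t^T$ in which each $\xi_t$ is supported in $X'$ and has width at most $k_0$.*

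In this subsection, a filter means a vector supported in $X'$. We write $\mu(u)=\sum_xu(x)\mu_x$, and $u\mu$ denotes the matrix with rows $u(x)\mu_x$.

*Boxes and moments.* Let $\theta\in C^m$ be the tensor product cardinal B-spline supported on $[0,m+2]^d$. Given a shift $s\in[0,1)^d$, the *boxes* $Q$ of level $j$ are the supports of
$$\theta_Q(x)=\theta(H_j^{-1}(x-s)-z),\qquad z\in\mathbb Z^d.$$
Let $x_Q=s+H_jz$ be the corner of $Q$, and put $\eta_Q=\eta_j$. At each level the $\theta_Q$ sum to $1$. For $P$ of level $j-1$, the B-spline refinement relation reads
$$\theta_P=\sum_Qc_{PQ}\theta_Q,\qquad c_{PQ}\ge0,\qquad\sum_Pc_{PQ}=1,\tag{2.7}$$
where $Q$ has level $j$, and $c_{PQ}>0$ implies $Q\subset P$.

List the multi-indices of degree less than $m$ as $\beta_1=0,\beta_2,\dots,\beta_D$, in such a way that $\tau_i=a^T\beta_i$ is nondecreasing. Define
$$M_i^{j,x}\mu=2^{j\tau_i}\mu\big((\cdot-x)^{\beta_i}\big),\qquad|\mu|_{j,x}=\max_i\|M_i^{j,x}\mu\|.$$
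For $Q$ of level $j$ write $|\mu|_Q=|\mu|_{j,x_Q}$. By the binomial formula, $|\mu|_{j,x}$ and $|\mu|_Q$ are comparable for all $x\in Q$.

We choose $s$ so that
$$\sum_Q\eta_Q^2\,|\theta_Q\mu|_Q^2\le C\|\Phi^T\mu\|_F^2,\tag{2.8}$$
the sum being over the levels $0,\dots,J$. Such a shift exists. Indeed, apply (2.5) with $\psi(x)=x^{\beta_i}\theta(x)$, for which $|\hat\psi(\zeta)|\le C(1+\|\zeta\|)^{-m}$. By (2.2), the average over $s$ of the left side of (2.8) is at most $C\operatorname{tr}(\mu^TK(\tilde\phi\circ\rho)\mu)$.

*Local costs.* If the level of $\nu$ is at most that of $Q$, let $T_Q\varphi_\nu$ be the Taylor polynomial of $\varphi_\nu$ at $x_Q$ of degree $m-1$. Otherwise let $T_Q\varphi_\nu=0$. Define the seminorm
$$c_Q(\xi)=\sum_\nu b_\nu|\xi(\varphi_\nu-T_Q\varphi_\nu)|.$$
At level $-1$ it equals $\|\xi\|_b$. We claim that there are numbers $\gamma_Q\ge0$ with $\sum_Q\gamma_Q^2\le C\|b\|^2$ such that
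$$c_P(\xi)\le c_Q(\xi)+\eta_Q\gamma_Q|\xi|_Q\tag{2.9}$$
whenever $Q\subset P$ have levels $j$ and $j-1$. Moreover, if $Q$ has level $J$, the unit vector $\delta_x$ at $x\in X\cap Q$ satisfies
$$c_Q(\delta_x)\le\eta_Q\gamma_Q+b_x\Sigma_{xx}^{1/2}.\tag{2.10}$$

For $\nu$ of level $i\le j$, Taylor's theorem bounds both $\varphi_\nu-T_Q\varphi_\nu$ and $\varphi_\nu-T_P\varphi_\nu$ on $Q$ by
$$Cq^{-d/2}\eta_i2^{m(i-j)}\le Cq^{-d/2}\eta_j2^{(i-j)/2}(v_j/v_i)^{1/2},$$
where we used (2.1) and $4^m\ge4A$. Both differences vanish on $Q$ unless the support of $\varphi_\nu$ meets a box of level $j-1$ containing $Q$. In that case call $\nu$ *near* $Q$. At most $Cq^d$ indices of level $i$ are near $Q$. Also, $|\xi(p)|\le C|\xi|_Q\sup_Q|p|$ for polynomials $p$ of degree less than $m$. Hence (2.9) and (2.10) hold with
$$\gamma_Q=C\sum_{i=0}^j2^{(i-j)/2}\Big(\frac{v_j}{v_i}\sum_{\nu\text{ of level }i\text{ near }Q}b_\nu^2\Big)^{1/2}.$$
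Each $\nu$ of level $i$ is near at most $Cv_i/v_j$ boxes of level $j$. The Cauchy–Schwarz inequality therefore gives $\sum\gamma_Q^2\le C\|b\|^2$, as claimed.

*Chains and atoms.* For $I\subset\{1,\dots,D\}$ put $r(I)=\sum_{i\in I}2^{D-i}$, and let $R=2^D$. Note that
$$r\big((I\cap[1,l))\cup\{l\}\big)>r(I)\quad\text{if }l\notin I.\tag{2.11}$$
A *chain* in a box $Q$ of level $j$ consists of a point $x\in Q$, a nonempty set $I$, and filters $\zeta_i$, $i\in I$, such that

- $M_i^{j,x}\zeta_i=|\zeta_i|_{j,x}=1$;
- $M_l^{j,x}\zeta_i=0$ for $l\in I$ with $l<i$;
- $\zeta_i$ has width at most $(D+1)^{r(I\cap[1,i])}$.

Its *rank* is $r(I)$ and its *price* is $\max_ic_Q(\zeta_i)$. A nonempty initial segment of a chain is a chain of no greater rank or price.

An *atom* of rank $r<R$ is the last member of a specified chain of rank $r$, and it carries the price of that chain. An atom of rank $R$ is a filter $\xi$ of width at most $k_0:=(D+1)^R$ with $|\xi|_Q=0$, and its price is $c_Q(\xi)$. We shall use the following promotion rule.

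**(P)** *Suppose a chain has rank $r$ and price $p$. Let $\xi$ have width at most $(D+1)^{r+1}$ and satisfy $M_i^{j,x}\xi=0$ for $i\in I$. Then $\xi=\alpha\xi'$ for an atom $\xi'$ of rank greater than $r$ and price $p'$, where*
$$|\alpha|\le1+|\xi|_{j,x},\qquad|\alpha|p'\le c_Q(\xi)+|\xi|_{j,x}\,p.$$

If all moments of $\xi$ vanish, take $\alpha=1$. Otherwise let $\alpha=M_l^{j,x}\xi$ be a moment of largest modulus. Then $l\notin I$. Append $\xi/\alpha$ to the members $\zeta_i$ with $i<l$, and use (2.11).

A *representation* of $\mu$ in $Q$ is a finite sum $\mu=\sum_t\xi_th_t^T$ with atoms $\xi_t$ of ranks $r_t$ and prices $p_t$. Its *value* is $\sum_t\Lambda_{r_t}\|h_t\|p_t$. The decreasing weights $\Lambda_r$ are defined recursively by
$$\Lambda_1=1,\quad B_r=\frac{4C_0}{\Lambda_r},\quad N_r=2\prod_{r'<r}(1+B_{r'}),\quad\Lambda_{r+1}=\frac{\Lambda_r}{4C_0N_r},$$
where $C_0\ge1$ is sufficiently large in terms of $d$, $a$ and $m$. Let $\Psi_Q(\mu)$ be the infimum of the values, with $\inf\emptyset=\infty$. This functional is subadditive and positively homogeneous.

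**Lemma 2.4.** *If $Q\subset P$ have levels $j$ and $j-1$, then for every $\mu$,*
$$\Psi_P(\mu)\le\Psi_Q(\mu)+C\eta_Q\gamma_Q|\mu|_Q.$$

*Proof.* Take a representation in $Q$ and a number $F>|\mu|_Q$. We first modify the representation, without increasing its value, so that
$$\sum_{r_t<R}\|h_t\|\le CF.\tag{2.12}$$
Put $u_r=\sum_{r_t=r}\|h_t\|$ and $U_r=F+\sum_{r<r'<R}u_{r'}$. If $u_r\le B_rU_r$ for all $r<R$, then (2.12) follows by downward induction. Otherwise let $r$ be the smallest rank with $u_r>B_rU_r$. Minimality gives $\sum_{r'\le r}u_{r'}\le N_ru_r$.

Let $\mu'$ be the sum of the terms of rank at most $r$, and put $V=\sum_{r_t\le r}\|h_t\|p_t$. These terms have value at least $\Lambda_rV$. Subtracting the other terms from $\mu$ shows that $|\mu'|_Q\le CU_r\le Cu_r/B_r$.

For a term $t'$ of rank $r$, with chain $(x,I,(\zeta_i))$, let $\mathcal R_{t'}\xi=\sum_{i\in I}\alpha_i\zeta_i$ be the combination that has the same moments $M_i^{j,x}$, $i\in I$, as $\xi$. The defining system is unit triangular with entries of modulus at most $1$, so $\sum|\alpha_i|\le2^D|\xi|_{j,x}$. The same holds for matrices, with vector coefficients. With $\pi_{t'}=\|h_{t'}\|/u_r$, we have
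$$\mu'=\sum_{r_{t'}=r}\pi_{t'}\mathcal R_{t'}\mu'+\sum_{r_{t'}=r}\ \sum_{r_t\le r}\pi_{t'}(\xi_t-\mathcal R_{t'}\xi_t)h_t^T.$$
Represent the first sum using initial segments of the chains. Its value is at most $CV/B_r$. Each filter in the second sum has width at most $(D+1)^{r+1}$, bounded moments, and cost at most $p_t+Cp_{t'}$. By (P), that sum has a representation of value at most
$$C\Lambda_{r+1}\sum_{t',t}\pi_{t'}\|h_t\|(p_t+p_{t'})\le2C\Lambda_{r+1}N_rV.$$
The constants in these two estimates do not involve $C_0$. For large $C_0$, the new terms thus have value at most $C_0V(1/B_r+N_r\Lambda_{r+1})=\Lambda_rV/2$.

The same calculation with every price replaced by $1$ shows that $\sum_t\Lambda_{r_t}\|h_t\|$ drops by at least $\Lambda_ru_r/2\ge\Lambda_RF/2$. The modification can therefore be repeated only finitely often, and we arrive at (2.12).

We now transfer each term to $P$. By (2.9), an atom of rank $R$ remains an atom and its price does not increase. Consider a term $\xi h^T$ of rank $r<R$ and price $p$, with chain $(x,I,(\zeta_i))$. Put
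$$\bar p=\max_ic_P(\zeta_i)\le p+C\eta_Q\gamma_Q.$$
We show that the term has a representation in $P$ of value at most $\Lambda_r\|h\|\bar p$. The filters $\tilde\zeta_i=2^{\tau_i}\zeta_i$ satisfy
$$M_l^{j-1,x}\tilde\zeta_i=2^{\tau_i-\tau_l}M_l^{j,x}\zeta_i.$$
If all these moments have modulus at most $1$, the $\tilde\zeta_i$ form a chain in $P$. The assertion then holds because the last member has the largest $\tau_i$.

Otherwise take the first $\tilde\zeta_i$ with a moment of modulus greater than $1$, and let $l$ index its largest moment in modulus. Necessarily $l<i$ and $l\notin I$. Append $\zeta'=\tilde\zeta_i/M_l^{j-1,x}\tilde\zeta_i$ to the $\tilde\zeta_{i'}$ with $i'<l$. The result is a chain in $P$ of rank greater than $r$ and price at most $C\bar p$. Write
$$\xi=\alpha\zeta'+(\xi-\alpha\zeta'),\qquad\alpha=M_l^{j-1,x}\xi,\qquad|\alpha|\le1.$$
The moments of $\xi$ indexed by $I\cap[1,l)$ vanish, so (P) applies to $\xi-\alpha\zeta'$ and the new chain. The resulting value is at most $C\Lambda_{r+1}\|h\|\bar p\le\Lambda_r\|h\|\bar p$, again for large $C_0$.

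By (2.12), the transfer raises the total value by at most $C\eta_Q\gamma_QF$. Take the infimum over representations and over $F$. ∎

*Proof of Proposition 2.3.* Let $S_j$ be the sum of $\Psi_Q(\theta_Q\mu)$ over the boxes of level $j$. By (2.7), subadditivity and Lemma 2.4,
$$S_{j-1}\le S_j+C\sum_{Q\text{ of level }j}\eta_Q\gamma_Q|\theta_Q\mu|_Q.$$
A box of level $J$ contains at most one location $x$, and $\delta_x$ is a chain with base point $x$ and $I=\{1\}$. Hence (2.10) gives
$$S_J\le\sum_{Q\text{ of level }J}\eta_Q\gamma_Q|\theta_Q\mu|_Q+\sum_xb_x\Sigma_{xx}^{1/2}\|\mu_x\|.$$
Summing these inequalities and using Cauchy–Schwarz with (2.8), we find $S_{-1}\le C\|b\|\|\Phi^T\mu\|_F$. At level $-1$ we have $\sum_P\theta_P\mu=\mu$, and each atom $\xi$ has price at least $\|\xi\|_b$. Since every weight is at least $\Lambda_R$, the proposition follows. ∎

### 2.3. A rectangular filter

We use the following result of Cohen, Nelson, and Woodruff [3, (4) and §4], which extends the sparsification theorem of [1]. For any matrix $B$, integer $r\ge1$ and $0<\delta<1/2$, there is a nonnegative diagonal matrix $S$ with $O(r/\delta^2)$ nonzero entries such that
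$$\|B^TS^2B-B^TB\|\le\delta\big(\|B\|^2+\|B\|_F^2/r\big).\tag{2.13}$$

**Proposition 2.5.** *Let $X'\subset X$ be nonempty, and let $\Phi'$ consist of the corresponding rows of $\Phi$. There is a matrix $L'$ of width at most $k_0$, with at most $C|X'|$ rows, such that $G=L'\Phi'$ has rank $|X'|$, its nonzero singular values are at least $1/2$, and $\|\operatorname{abs}(G)\|\le C$.*

*Proof.* Put $K'=\Phi'\Phi'^T$. Consider the convex cone of pairs of symmetric matrices $(Y_1,Y_2)$ such that
$$Y_1\preceq L'^TL',\qquad Y_2\succeq\operatorname{abs}(L'\Phi')^T\operatorname{abs}(L'\Phi')$$
for some $L'$ of width at most $k_0$ with finitely many rows. We claim that its closure contains $(K'^{-1},C_1^2I)$.

If not, separation gives symmetric $S_1,S_2$ with $\operatorname{tr}(S_1Y_1)\le\operatorname{tr}(S_2Y_2)$ on the cone and
$$\sigma:=\operatorname{tr}(S_1K'^{-1})>C_1^2\operatorname{tr}S_2.$$
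Taking $L'=0$ shows that $S_1,S_2\succeq0$. Put $b_\nu=(S_2)_{\nu\nu}^{1/2}$. Taking $L'$ to be a single row shows that $\|S_1^{1/2}\xi\|\le\|\xi\|_b$ for every $\xi$ of width at most $k_0$. The matrix $\mu=K'^{-1}S_1^{1/2}$ has $\|\Phi'^T\mu\|_F^2=\sigma$, and each decomposition in Proposition 2.3 satisfies
$$\sigma=\operatorname{tr}(S_1^{1/2}\mu)\le\sum_t\|h_t\|\,\|\xi_t\|_b.$$
Thus $\sigma\le C_1(\sigma\operatorname{tr}S_2)^{1/2}$, a contradiction.

The claim yields $L'$ with $L'^TL'\succeq K'^{-1}/2$ and $\|\operatorname{abs}(G)\|\le C$. Since $G$ has rank $|X'|$, the matrix $B=[G,\ \operatorname{abs}(G)]$ satisfies $\|B\|\le C$ and $\|B\|_F^2\le C|X'|$. Apply (2.13) with $r=|X'|$ and with a constant $\delta$ that makes the right side at most $1/4$. The nonzero rows of $SL'$ form the required matrix. ∎

### 2.4. Removing the redundant rows

Call a matrix $B$ *tame* if for every $\delta>0$ there is $B'$ with $\|B-B'\|\le\delta$ and $\|\operatorname{abs}(B')\|\le C(\delta)$. This is a uniform notion: $C(\cdot)$ must not depend on $X$, on $\Sigma$, or on any index carried by $B$.

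Transposes, sums of two tame matrices and products of two tame matrices are tame. So are block matrices with tame blocks and boundedly many nonzero blocks in each block row and column. Suppose $B$ is tame and its nonzero singular values are at least $c$. Polynomial approximation of $t^{-1}$ and $t^{-1/2}$ on $[c^2,C^2]$ then shows that $B^+$ and the polar factor $B((B^TB)^+)^{1/2}$ are tame.

**Lemma 2.6.** *There is a tame matrix $O$ with exactly $n$ rows such that $O^TO$ is the orthogonal projection onto the row space of $\Phi$.*

*Proof.* Set $X_0=X$. Given a nonempty $X_i$, let $\Phi_i$ consist of the rows of $\Phi$ in $X_i$, and let $L_i$ and $G_i=L_i\Phi_i$ come from Proposition 2.5. They have $n_i\le C|X_i|$ rows. Join two points of $X_i$ if some row of $L_i$ involves both. This graph has at most $C|X_i|$ edges, so it has an independent set $F_i$ with $|F_i|\ge c|X_i|$. Put $X_{i+1}=X_i\setminus F_i$. The sizes $|X_i|$ decay geometrically. Once $X_i$ is empty, the associated spaces below are zero.

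Let $W_i$ be the row space of $\Phi_i$, and let $\Pi_i$ be the orthogonal projection onto it. The polar factor $U_i$ of $G_i$ is tame and satisfies $U_i^TU_i=\Pi_i$.

The columns of $L_i$ indexed by $F_i$ are nonzero and have disjoint supports. After normalization they form an isometry $Y_i$ with $\|\operatorname{abs}(Y_i)\|=1$, whose range lies in that of $G_i$. Thus $G_i^+Y_i$ is tame and bounded below. Since $G_i^+L_i=\Phi_i^+$, its columns are multiples of $\Phi_i^+\delta_x$, $x\in F_i$, and these span $W_i\ominus W_{i+1}$. Its polar factor $V_i$ is therefore tame, has $|F_i|$ columns, and satisfies $V_iV_i^T=\Pi_i-\Pi_{i+1}$.

Stacking all the $V_i^T$ would give an isometry on $W_0$, but a stack of unboundedly many tame matrices need not be tame. Instead, choose a constant $t\ge1$ such that $\sum_{i>t}n_i\le|F_0|$. Given a vector $y$, first form
$$V_0^Ty,\ \dots,\ V_{t-1}^Ty,\qquad y_t=\Pi_ty.$$
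Designate fixed disjoint groups of coordinates of $V_0^Ty$ as vectors $z_i\in\mathbb R^{n_i}$, $i>t$, and put $y_i=U_i^Tz_i\in W_i$. Replace each $z_i$ by
$$z_i'=(I-U_iU_i^T)z_i+U_iy_{i-1},$$
and replace $y_t$ by the list of all $V_i^Ty_i$, $i\ge t$. Call the result $Oy$. It has $\sum_i|F_i|=n$ coordinates. Moreover,
$$\|z_i'\|^2=\|z_i\|^2-\|y_i\|^2+\|\Pi_iy_{i-1}\|^2,\qquad\|V_i^Ty_i\|^2=\|y_i\|^2-\|\Pi_{i+1}y_i\|^2.$$
Summing shows that the replacements preserve the norm, so $\|Oy\|=\|\Pi_0y\|$. The first step has $t+1$ tame blocks. The second has tame blocks, at most three of them nonzero in any block row or column. Hence $O$ is tame. ∎

### 2.5. Shortening the rows

There are graphs on every number of vertices with uniformly bounded degree and Laplacian spectral gap bounded away from zero; see [9]. Powers of the associated lazy symmetric random walks give, for each $\delta>0$ and $\ell\ge1$, a symmetric doubly stochastic $\ell\times\ell$ matrix $\Gamma$ of width at most $C(\delta)$ with
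$$\|\Gamma-\mathbf1\mathbf1^T/\ell\|\le\delta.\tag{2.14}$$

**Lemma 2.7.** *Let $\Theta$ be a tame matrix with $n$ rows and at most $Cn$ columns. For every $\delta>0$ there are an orthogonal matrix $U$ and a matrix $S$ of width at most $C(\delta)$ with $\|S-U\Theta\|\le\delta$.*

*Proof.* Constants here may depend on $\delta$. We make three approximations, each with error at most $\delta/3$.

First, we may assume $\|\operatorname{abs}(\Theta)\|\le C$. There are then positive vectors $p,p'$ with $\operatorname{abs}(\Theta)p'\le2Cp$ and $\operatorname{abs}(\Theta)^Tp\le2Cp'$. For instance, take $(p,p')=\sum_{t\ge0}(2C)^{-t}\mathcal T^t\mathbf1$, where $\mathcal T$ is the symmetric block matrix with zero diagonal blocks and upper right block $\operatorname{abs}(\Theta)$. Choosing $\alpha_{il}^2=|\Theta_{il}|p'_l/p_i$ and $\beta_{il}^2=|\Theta_{il}|p_i/p'_l$ with suitable signs, we have
$$\Theta_{il}=\alpha_{il}\beta_{il},\qquad\sum_l\alpha_{il}^2\le C,\qquad\sum_i\beta_{il}^2\le C.\tag{2.15}$$

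Second, let $B$ have one row $(\alpha_{il}\delta_i^T,\beta_{il}\delta_l^T)$ for each pair $(i,l)$, where $\delta_i,\delta_l$ are unit vectors. Then $B^TB$ has order $O(n)$, bounded norm, and off-diagonal block $\Theta$. Its diagonal entries are the sums in (2.15). By (2.13) we may therefore assume that (2.15) holds and that the row widths $k_i$ of $\Theta$ satisfy $\sum k_i\le C_2n$.

Call row $i$ *long* if $k_i>3C_2$, and *short* otherwise. For each long row choose $\ell_i$ of the form $2^t-1$ with $k_i/(3C_2)\le\ell_i\le k_i/C_2$. Since $\sum\ell_i\le n$, we can form disjoint groups, each consisting of one long row $i$ and $\ell_i-1$ short rows.

We split a long row $\Theta_i$ into $\ell=\ell_i$ pieces. On its support, let $\pi_l$ be the probabilities proportional to $\alpha_{il}^2+1/k_i$. Then $\pi_l\ge c\max(\alpha_{il}^2,1/k_i)$. Partition $[0,1]$ into intervals $I_l$ of lengths $\pi_l$, and also into $\ell$ equal intervals $I'_u$. Define a matrix $\vartheta_i$ with $\ell$ rows by
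$$(\vartheta_i)_{ul}=\sqrt\ell\,\Theta_{il}\,|I_l\cap I'_u|/\pi_l.$$
Its width is at most $2+k_i/(c\ell)\le C$, and $\mathbf1^T\vartheta_i=\sqrt\ell\,\Theta_i$. By Cauchy–Schwarz,
$$\|\vartheta_iz\|^2\le\sum_l\Theta_{il}^2z_l^2/\pi_l\le C\sum_l\beta_{il}^2z_l^2.$$
So the matrix obtained by stacking all the $\vartheta_i$ has bounded norm.

Next, for $\ell=2^t-1$, we construct a sparse basis of $\mathbf1^\perp\subset\mathbb R^\ell$. Let $\Gamma_j$ have order $2^j$ and satisfy (2.14) with error $1/2$. For $y=(y_1,\dots,y_{t-1})$ with $y_j\in\mathbb R^{2^j}$, set $y_0=y_t=0$ and
$$(Yy)_j=y_j-[\Gamma_j,\ \Gamma_j]\,y_{j+1},\qquad0\le j<t.$$
The $\ell\times(\ell-1)$ matrix $Y$ has bounded norm, $Y$ and $Y^T$ have bounded width, and $\mathbf1^TY=0$. It respects the orthogonal splitting into blockwise mean-zero and blockwise constant vectors. On mean-zero vectors, $[\Gamma_j,\Gamma_j]$ has norm at most $1/\sqrt2$. On constant vectors it multiplies norms by exactly $\sqrt2$. The triangle inequality on each part gives $\|Yy\|\ge(1-1/\sqrt2)\|y\|$. If $\bar Y$ is the polar factor of $Y$, then $[\bar Y,\ \ell^{-1/2}\mathbf1]$ is orthogonal.

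Let $U$ act by this orthogonal matrix on each group and by the identity on the remaining rows. If $\Theta_{\rm sh}$ denotes the short rows of a group, the corresponding block of $U\Theta$ is
$$\bar Y\Theta_{\rm sh}+(\mathbf1\mathbf1^T/\ell)\vartheta_i.$$
For the third approximation, replace $\bar Y$ by $Y$ times a polynomial in $Y^TY$, and replace $\mathbf1\mathbf1^T/\ell$ by a matrix $\Gamma$ from (2.14), both to accuracy $\delta'$. The resulting matrix $S$ has width at most $C(\delta')$. Because the groups are disjoint and the stacked $\vartheta_i$ have bounded norm, the total error is at most $C\delta'$. Take $\delta'$ small. ∎

### 2.6. Proof of Theorem 2.1 and Corollary 2.2

Let $L_0$ and $G_0=L_0\Phi$ be as in §2.4. Since $\|\operatorname{abs}(E)\|\le\|E\|_F$, (2.6) and polynomial approximation show that $(I+E)^{-1/2}$ is tame. Hence
$$\Theta=O(I+E)^{-1/2}G_0^+$$
is tame, with $n$ rows and at most $Cn$ columns. Recall that $G_0^+L_0=\Phi^+$ and $E=\Pi_0E\Pi_0$. It follows that, for all $y\in\mathbb R^X$,
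$$\|\Theta L_0y\|^2=y^T\tilde K^{-1}y,\qquad\|L_0y\|=\|G_0\Phi^+y\|\le C\|\Theta L_0y\|.$$
Take $S$ from Lemma 2.7 and set $L=SL_0$. This matrix is square and has bounded width. For a sufficiently small constant $\delta$,
$$(1-\varepsilon)\tilde K^{-1}\preceq L^TL\preceq(1+\varepsilon)\tilde K^{-1}.$$
By (2.3) and the choice of $\tilde K$,
$$\operatorname{cond}\big(L(K+\Sigma)L^T\big)\le\frac{(1+\varepsilon)^2(\kappa_*+\varepsilon)}{(1-\varepsilon)^3}.$$
As $\varepsilon$ was arbitrary, the theorem follows.

For the corollary, apply the theorem to the density that equals $f$ on a large ball and $\phi\circ\rho$ outside it. That density is comparable to $f$ everywhere, so the two covariance matrices are uniformly comparable by (1.1). ∎

## 3. A lower bound on regular grids

Let $X_N$ be the grid of spacing $2^{-N}T$ in $[0,T]^d$, and let $K_N$ be its covariance matrix, without measurement error.

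**Theorem 3.1.** *Suppose $f$ satisfies (1.2), and let $k$ and $\kappa$ be finite. Suppose that for infinitely many $N$ there is a matrix $L_N$ of width at most $k$, with any number of rows, such that*
$$K_N^{-1}\preceq L_N^TL_N\preceq\kappa K_N^{-1}.\tag{3.1}$$
*Then $\kappa\ge\kappa_*$. In particular, $\phi$ is doubling.*

A square $L_N$ with $\operatorname{cond}(L_NK_NL_N^T)\le\kappa$ satisfies (3.1) after multiplication by a scalar. Theorems 2.1 and 3.1 thus prove (1.3). The comparison argument used for Corollary 2.2 also gives the following characterization.

**Corollary 3.2.** *Suppose $f(\omega)/\phi(\rho(\omega))$ lies between two positive constants for large $\|\omega\|$, where $\rho$ is a gauge and $\phi$ is positive and nonincreasing. Nonsingular filters $L$ with uniformly bounded width and uniformly bounded $\operatorname{cond}(LKL^T)$ exist for all finite $X\subset[0,T]^d$ if and only if $\phi$ is doubling. The same equivalence holds if only the grids $X_N$ are considered.*

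The idea of the proof is that $\|L_Ne_\omega\|^2$ has to follow $1/f(\omega)$, whereas a sum of squares of short exponential sums can neither grow too quickly nor jump.

### 3.1. Exponential sums

Let $p(s)=\sum_{l=1}^kc_le^{ix_ls}$ with real $x_l$. Nazarov's form of Turán's lemma [11] states that
$$\sup_I|p|\le(C|I|/|F|)^{k-1}\sup_F|p|$$
for every bounded interval $I$ and every subset $F\subset I$ of positive measure, with $C$ absolute. Given an interval $I_0\subset I$, let $F$ be the part of $I_0$ on which $|p|^2$ is at most twice its mean over $I_0$. We obtain
$$\sup_I|p|^2\le C_k\Big(\frac{|I|}{|I_0|}\Big)^{2k-2}\frac1{|I_0|}\int_{I_0}|p|^2.\tag{3.2}$$

**Lemma 3.3.** *For $P=|p|^2$,*
$$\sum_{j\ge1}2^j\Big|\int_{2^{-j}}^{2^{1-j}}\big(P(s)-P(-s)\big)\,ds\Big|\le C_k\int_{-1}^1P.$$

*Proof.* Normalize the integral on the right to $1$. By (3.2), $P(s)\le C_k(1+|s|)^{2k-2}$. Choose a Schwartz function $g$ with $\hat g=1$ on $[-1,1]$ and $\hat g=0$ outside $[-2,2]$. Put $g_l=2^lg(2^l\cdot)$, $P_0=P*g_0$, and $P_l=P*(g_l-g_{l-1})$ for $l\ge1$. Since $P$ has at most $k^2$ frequencies, at most $3k^2$ of the $P_l$ are nonzero, and they sum to $P$.

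On $[-1,1]$ we have $|P_l'|\le C_k2^l$. For $l\ge1$ the kernel has mean zero, so $P_l$ also has a primitive bounded there by $C_k2^{-l}$. Use the first bound when $l\le j$ and the second when $l>j$. The contribution of $P_l$ to the $j$th term is then at most $C_k2^{-|j-l|}$. Sum over $j$ and over the nonzero $P_l$. ∎

### 3.2. Proof of Theorem 3.1

We consider only those $N$ for which (3.1) holds. Constants may now depend on $k$ and $\kappa$, but not on $N$. Define
$$W_N(\omega)=e_\omega^*K_N^{-1}e_\omega=\max_{0\ne\xi\in\mathbb C^{X_N}}\frac{|\hat\xi(\omega)|^2}{\int f|\hat\xi|^2}.$$
The grids are nested, so $W_N$ increases to a limit $W$. By (3.1),
$$W_N(\omega)\le\sum_{\text{rows }\xi\text{ of }L_N}|\hat\xi(\omega)|^2\le\kappa W_N(\omega).\tag{3.3}$$
Let $\Omega$ be a ball outside which $f\ge\frac12\phi\circ\rho$. Choose a cube $\mathcal B_1\subset\{\rho\le1\}$ centered at the origin, put $\mathcal B_t=t^a\mathcal B_1$, and let $\bar W_N(t)$ be the mean of $W_N$ over $\mathcal B_t$. Applying (3.2) in each coordinate to each row gives
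$$W_N(\omega)\le C(s/t)^\gamma\,\bar W_N(t)\qquad(\omega\in\mathcal B_s,\ s\ge t),\tag{3.4}$$
where $\gamma=(2k-2)\sum_pa_p$.

*Step 1: an upper bound for $W$.* Give $\mathbb C^{X_N}$ the norm $\|y\|_*^2=y^*K_N^{-1}y$. Multiply $e_\omega$ by a smooth cutoff equal to $1$ on $[0,T]^d$, and expand in a Fourier series on a larger cube. On $[0,T]^d$ this gives $e_\omega=\sum_\zeta c_\zeta(\omega)e_\zeta$, where $\zeta$ runs over a fixed lattice and $|c_\zeta(\omega)|\le C_M(1+\|\zeta-\omega\|)^{-M}$ for every $M$.

For $t\ge1$ let $\Pi$ be the $*$-orthogonal projection onto the span of those $e_\zeta$ with $\zeta\in\mathcal B_{2t}$. Its rank is at most $C|\mathcal B_t|$. If $\omega\in\mathcal B_t$ and $\zeta\in\partial\mathcal B_s$ with $s\ge2t$, then $\|\zeta-\omega\|\ge cs$. So (3.4) implies
$$\|(I-\Pi)e_\omega\|_*^2\le o(1)\,\bar W_N(t)\quad\text{as }t\to\infty,$$
uniformly in $N$ and $\omega\in\mathcal B_t$. Since $K_N=\int fe_\omega e_\omega^*\,d\omega$, we also have $\int f\|\Pi e_\omega\|_*^2\,d\omega=\operatorname{rank}\Pi$. Using $f\ge\phi(t)/2$ on $\mathcal B_t\setminus\Omega$ and (3.4) on $\mathcal B_t\cap\Omega$, we find
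$$|\mathcal B_t|\,\bar W_N(t)\le C|\mathcal B_t|/\phi(t)+\big(C|\Omega|+o(1)|\mathcal B_t|\big)\bar W_N(t).$$
Thus $\bar W_N(t)\le C/\phi(t)$ for $t\ge t_1$, with $t_1$ independent of $N$. Therefore
$$W(\omega)\le C(s/t)^\gamma/\phi(t)\qquad(\omega\in\mathcal B_s,\ s\ge t\ge t_1).\tag{3.5}$$

*Step 2: $\phi$ is doubling.* Fix $\lambda>1$. By homogeneity and continuity there is $c_\lambda>0$ such that, for $\rho(\omega)\ge1$,
$$\|\zeta-\omega\|\le c_\lambda\rho(\omega)\quad\Longrightarrow\quad\lambda^{-1}\le\rho(\zeta)/\rho(\omega)\le\lambda.\tag{3.6}$$
Let $\chi\ge0$ be smooth, nonzero and supported in the cube. Use Riemann sums for $\chi e_{-\omega}$ as test vectors $\xi$, and split the denominator according to (3.6). For every $M$, as $\omega\to\infty$,
$$W(\omega)\ge\frac{(\int\chi)^2}{\int f(\zeta)|\hat\chi(\zeta-\omega)|^2d\zeta}\ge\frac{(\int\chi)^2}{(1+o(1))(2\pi)^d\|\chi\|_2^2\,\phi(\rho(\omega)/\lambda)+O(\rho(\omega)^{-M})}.\tag{3.7}$$
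Take $\lambda=2$ and $\rho(\omega)=4t$, and compare with (3.5), used both at $t$ and at $t_1$. This gives
$$\phi(2t)+O(t^{-M})\ge c\max\{\phi(t),t^{-\gamma}\}.$$
For $M>\gamma$ the error can be absorbed. Hence $\phi$ is doubling, and $1/f$ grows at most polynomially outside $\Omega$.

*Step 3: sharp bounds for $W$.* Put $c_T=(T/2\pi)^d$. For each fixed $\lambda>1$ we claim that
$$\frac{c_T-o(1)}{\phi(\rho(\omega)/\lambda)}\le W(\omega)\le\frac{c_T+o(1)}{\phi(\lambda\rho(\omega))}\qquad(\omega\to\infty).\tag{3.8}$$
The lower bound follows from (3.7), whose error term is now negligible, by taking $\chi$ close to the indicator of the cube.

For the upper bound, take $\chi\in C_c^\infty$ equal to $1$ on the cube, with $\|\chi\|_2^2$ close to $T^d$. Let $\int f|\hat\xi|^2=1$, and write $\hat\xi=(2\pi)^{-d}\hat\xi*\hat\chi$. The part of the convolution over $\Omega$ is $O(1)$, because $|\hat\xi|^2\le W\le C$ there by (3.5). By Cauchy–Schwarz and (3.6), the squared modulus of the remaining part is at most
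$$(2\pi)^{-2d}\int_{\Omega^c}\frac{|\hat\chi(\omega-\zeta)|^2}{f(\zeta)}\,d\zeta\le\frac{(1+o(1))(2\pi)^{-d}\|\chi\|_2^2}{\phi(\lambda\rho(\omega))}+O(1).$$
Since $1/\phi\to\infty$, this proves (3.8).

*Step 4: comparison across a jump.* Let $\omega_t$ be the point of the positive first coordinate axis with $\rho(\omega_t)=t$. Put $\omega(s)=(1+s/2)\omega_t$ for $|s|\le1$, so that $\rho(\omega(s))=t(1+s/2)^{1/a_1}$. Fix an integer $M\ge1$. Choose $\lambda\in(1,2)$, independently of $t$, so that $\rho(\omega(s))\ge\lambda^2t$ and $\rho(\omega(-s))\le t/\lambda$ for $2^{-M}\le s\le1$.

Apply Lemma 3.3 to $\hat\xi(\omega(s))$ for each row $\xi$ of $L_N$, keep the terms $j\le M$, and sum over the rows. By (3.3) and monotone convergence,
$$\sum_{j=1}^M2^j\int_{2^{-j}}^{2^{1-j}}\big(W(\omega(s))-\kappa W(\omega(-s))\big)\,ds\le C_k\kappa\int_{-1}^1W(\omega(s))\,ds.$$
By (3.5), the right side is at most $C/\phi(t)$, with $C$ independent of $M$. By (3.8), the left side is at least
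$$M\Big(\frac{c_T-o(1)}{\phi(\lambda t)}-\kappa\,\frac{c_T+o(1)}{\phi(t)}\Big).$$
Multiply by $\phi(t)$ and take the upper limit as $t\to\infty$. We obtain $Mc_T(\kappa_*-\kappa)\le C$. Since $M$ is arbitrary, $\kappa\ge\kappa_*$. ∎

## 4. Examples

The Matérn density with smoothness $\nu>0$ and a nonsingular range matrix $B$ is proportional to $(1+\|B\omega\|^2)^{-\nu-d/2}$. It satisfies (1.2) with $\rho(\omega)=\|B\omega\|$ and $\phi$ a power, so $\kappa_*=1$. Thus, for every $\nu$, $d$ and $\varepsilon$, arbitrary locations in a fixed cube admit a nonsingular filter of bounded width with $\operatorname{cond}(LKL^T)\le1+\varepsilon$.

The same conclusion holds for the integrable space-time densities of Stein [14],
$$f(\omega,v)=\big\{c_1(b_1^2+\|\omega\|^2)^{\alpha_1}+c_2(b_2^2+v^2)^{\alpha_2}\big\}^{-\nu},$$
whose smoothness may differ in space and time. Here $\rho$ is a suitable power of $c_1\|\omega\|^{2\alpha_1}+c_2|v|^{2\alpha_2}$. More generally, $\kappa_*=1$ whenever $\phi$ is regularly varying. This includes very rough fields, such as those with $f(\omega)\sim\|\omega\|^{-d}(\log\|\omega\|)^{-2}$.

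Values of $\kappa_*$ strictly between $1$ and $\infty$ also occur. If $\alpha>d$ and $f(\omega)=2^{-\alpha\lfloor\log_2\|\omega\|\rfloor}$ for large $\omega$, then $\kappa_*=2^\alpha$, although $f$ is comparable to a Matérn density at high frequencies. Comparability with a power law, the hypothesis of [15], therefore does not suffice for condition numbers near $1$.

Finally, the squared exponential covariance has $\kappa_*=\infty$. For this model no filter of bounded width keeps the condition number bounded, even on regular grids.

## 5. Conclusions

For spectral densities satisfying (1.2) and observations in a fixed cube, the best uniform condition number that filters of bounded width can approach is the limiting relative jump $\kappa_*$ of the spectral profile. Irregular locations, uncorrelated measurement errors and the requirement that the filter be square do not change this value. The widths supplied by our proof are far too large for practical use. Realistic bounds on the width, and a nearly linear time algorithm for computing the filter, remain open.
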